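# Asymptotic normality in a single-index model with endogenous variables: a short proof and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Birke, Van Bellegem and Van Keilegom estimate the index of a single-index model with endogenous covariates by profiling out a Tikhonov estimator of the link, and state that the resulting estimator is asymptotically normal. We give a short derivation of this limit, based on one identity between two normal equations. The original statement needs repair. Read literally, its assumptions are incompatible, and its rate conditions leave a regularization bias that can dominate $n^{-1/2}$. Under identification, smoothness, moment and range conditions, we prove an expansion with an explicit bias, valid for all the original rates and also for smaller regularization parameters. When this bias and a smoothing remainder are $o(n^{-1/2})$, the expansion gives the announced normal limit with the same variance.

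**Key Words:** Asymptotic linearity; instrumental variable; regularization bias; single-index model; Tikhonov regularization.

**Running Title:** A short proof for the endogenous single-index model

## 1 Introduction

This paper concerns the limit distribution of an estimator of $\vartheta$ in the model

$$Y=h_0(X^t\vartheta)+U,\qquad \mathbb E(U|W)=0, \tag{1}$$

based on $n$ independent copies of $(W,X,Y)$. The link $h_0$ is unknown, the covariates $X\in\mathbb R^k$ may be correlated with $U$, and $W\in\mathbb R^q$ is an instrument. Recovering the link for a given index is an ill-posed inverse problem. Birke, Van Bellegem & Van Keilegom (2017), henceforth BVV, regularize this problem and insert its solution into an estimating equation. Their Theorem 1 states that the resulting estimator is asymptotically linear and normal.

The only earlier proof we know is theirs. It verifies the conditions of Chen et al. (2003), using singular systems of random operators and two derivatives of the regularized inverse with respect to the index. We need none of these tools. Our proof solves a second, deterministic, Tikhonov problem built from the weight function, and adds its normal equation to that of the estimator. The term containing the penalty of the estimated link cancels, and what remains is the influence function, the bias and two small products. Apart from the central limit theorem, the only probabilistic input is the classical empirical process theory of half-spaces.

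The computation also shows that the statement has to be corrected.

* The printed assumptions cannot hold together (Proposition 1). This proves the printed theorem, but only vacuously. We therefore work under assumptions that can be met, and list the differences in Remark 1.
* The printed rates force $\sqrt n\,\alpha\to\infty$, where $\alpha$ is the regularization parameter, while the bias can be of order $\alpha$ (Proposition 2). Our Theorem 1 covers these rates and displays the bias. Corollary 1 gives the centred normal limit for smaller $\alpha$, with undersmoothed bandwidths and a source condition on either the weights or the link.
* The linear term needs a minus sign. The variance is unaffected.

Several ideas used here have precedents. Evaluating a first-order condition in the direction of a Riesz representer is central to Ai & Chen (2003). Our range condition is of the kind studied by Severini & Tripathi (2012). The two alternatives in Corollary 1 parallel the strong identification condition of Bennett et al. (2022) and the "primal or dual" source conditions of Bennett et al. (2023), who study debiased estimators. Regularized estimators in partially linear instrumental models, where the operator does not depend on the parameter, are treated by Florens et al. (2012), Florens & Lapenta (2023) and Girard & Lapenta (2026). The last paper also works in the norm of the penalty and requires $n\alpha^2\to0$. That a roughness penalty can bias a parametric component goes back to Rice (1986). The last step of our proof is the argument of Pakes & Pollard (1989).

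Section 2 recalls the estimator and Section 3 states the results. Section 4 gives an example in which all our assumptions are verified, and Section 5 concludes. All proofs are in the Appendix.

## 2 Estimation

The vector $X$ is bounded. The parameter $\theta$ has first coordinate 1, and we identify it with its other coordinates, which range over a compact set $\Theta\subset\mathbb R^{k-1}$. Put $Z=X^t\vartheta$ and $\widetilde X=(X_2,\dots,X_k)^t$. Let $\Omega=[\underline\Omega,\overline\Omega]$ contain the support of every $X^t\theta$. The link belongs to

$$\mathcal H=\{h:\Omega\to\mathbb R\ ;\ h,h'\text{ absolutely continuous},\ h''\in L_2(\Omega),\ h(\underline\Omega)=h'(\overline\Omega)=0\}.$$

We give $\mathcal H$ the inner product of the penalty, $\langle h,u\rangle_{\mathcal H}=\int_\Omega h''u''$, which makes it a Hilbert space. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L_2(\mathbb R^q)$, operators are normed as maps from $\mathcal H$ to $L_2(\mathbb R^q)$, and $|\cdot|$ is the Euclidean norm.

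With $f_W$ the density of $W$, define

$$T_\theta h=\mathbb E\big(h(X^t\theta)|W=\cdot\big)f_W,\qquad T=T_\vartheta,\qquad r=\mathbb E(Y|W=\cdot)f_W=Th_0 .$$

Let $\kappa$ be a univariate kernel and $K$ its $q$-fold product, and let $\kappa_{b_Z}$ and $K_{b_W}$ be their rescalings with bandwidths $b_Z$ and $b_W$. Write $Jh=\kappa_{b_Z}*(h1_\Omega)$ and

$$\widehat T_\theta h(w)=\frac1n\sum_{i=1}^n Jh(X_i^t\theta)K_{b_W}(W_i-w),\qquad \widehat r(w)=\frac1n\sum_{i=1}^nY_iK_{b_W}(W_i-w). \tag{2}$$

For $\alpha>0$, the functions $\widehat h_\theta$, $h_{\theta,\alpha}$ and $h^\circ_\theta$ minimize over $\mathcal H$, respectively,

$$\|\widehat r-\widehat T_\theta h\|^2+\alpha\|h\|_{\mathcal H}^2,\qquad \|r-T_\theta h\|^2+\alpha\|h\|_{\mathcal H}^2,\qquad \|r-T_\theta h\|^2 .$$

Given weights $g_\theta:\mathbb R^q\to\mathbb R^\ell$, let $M(h,\theta)=\mathbb E[g_\theta(W)\{Y-h(X^t\theta)\}]$, and let $M_n(h,\theta)$ be the corresponding sample mean. The estimator of BVV is

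$$\widehat\theta=\arg\min_{\theta\in\Theta}|M_n(\widehat h_\theta,\theta)|. \tag{3}$$

## 3 Asymptotic results

We first define the quantities that enter the limit. Throughout, $c$ and $C$ are positive constants that do not depend on $n$ or $\theta$. Consider the range condition

$$\big|\mathbb E[g_\theta(W)h(X^t\theta)]\big|\le C\|T_\theta h\|\qquad\text{for all }h\in\mathcal H. \tag{4}$$

If it holds at $\vartheta$, the Riesz theorem gives a unique $\eta$, with components in the closure of $T\mathcal H$, such that $\mathbb E[g_\vartheta(W)h(Z)]=\langle\eta,Th\rangle$ for all $h\in\mathcal H$. Put $\sigma^2(w)=\mathrm{Var}(U|W=w)$ and

$$\xi=g_\vartheta-\eta,\qquad \Gamma=-\mathbb E[\xi(W)h_0'(Z)\widetilde X^t],\qquad \Sigma=\mathbb E[\sigma^2(W)\xi(W)\xi(W)^t]. \tag{5}$$

Thus $\mathbb E[\xi(W)h(Z)]=0$ for all $h\in\mathcal H$. Remark 2 shows that these are the quantities of BVV. Our assumptions are as follows.

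**(B.1)** The point $\vartheta$ is interior to $\Theta$. If $h\in\mathcal H$ and $Th=0$, then $h(Z)=0$ a.s.

**(B.2)** The function $(1+\sigma^2)f_W$ is bounded.

**(B.3)** The vector $(X^t\theta,W)$ has a density $f_\theta$ with $\|f_\theta\|_{L_2}\le C$. For some $s\ge1$ and all $|u|\le c$,
$$\Big\|f_\theta(\cdot+u)-\sum_{|j|<s}u^j\partial^jf_\theta/j!\Big\|_{L_2}\le C|u|^s .$$

**(B.4)** The kernel $\kappa\in L_2(\mathbb R)$ is symmetric and of order $p\ge2$: $\int\kappa=1$, $\int u^j\kappa(u)du=0$ for $0<j<p$, and $\int(1+|u|^p)|\kappa(u)|du<\infty$.

**(B.5)** With $\rho=p\wedge s$, $b=b_W\vee b_Z$ and $\delta=(nb_W^q)^{-1/2}+b^\rho$, we have $\alpha\to0$ and $\delta^2=o(\alpha)$.

**(B.6)** (a) Condition (4) holds at $\vartheta$. Moreover, either it holds for all $\theta\in\Theta$, or $\delta=O(\alpha)$.
(b) Minimizers $h_\theta^\circ$ exist with $\|h_\theta^\circ\|_{\mathcal H}\le C$, and $\Gamma$ has full column rank.

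**(B.7)** There is a function $G\ge1$ with $\mathbb E[(1+U^2)G^2(W)]<\infty$ such that $|g_\theta|\le G$ and $|g_\theta-g_{\theta'}|\le G|\theta-\theta'|$. The function $m(\theta)=M(h_\theta^\circ,\theta)$ is bounded away from zero outside each neighbourhood of $\vartheta$.

Let $v=v_\alpha\in\mathcal H^\ell$ minimize $\|\eta-Tv\|^2+\alpha\|v\|_{\mathcal H}^2$, component by component. Define the regularization bias and the smoothing remainder by

$$B_\alpha=M(h_{\vartheta,\alpha},\vartheta),\qquad R_n=b^\rho+\delta^2\|v\|_{\mathcal H}. \tag{6}$$

Both are deterministic. Finally, let $\Gamma^+=(\Gamma^t\Gamma)^{-1}\Gamma^t$.

**Theorem 1.** *Assume (B.1)–(B.7). Let $s_n\ge n^{-1/2}$ be any sequence such that $B_\alpha=O(s_n)$ and $R_n=o(s_n)$. Then*

$$\widehat\theta-\vartheta=-\Gamma^+\Big\{\frac1n\sum_{i=1}^nU_i\xi(W_i)+B_\alpha\Big\}+o_P(s_n). \tag{7}$$

*In particular, if $|B_\alpha|+R_n=o(n^{-1/2})$, then*

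$$\widehat\theta-\vartheta=-\frac1n\sum_{i=1}^n\Gamma^+U_i\xi(W_i)+o_P(n^{-1/2}),\qquad n^{1/2}(\widehat\theta-\vartheta)\xrightarrow{d}N(0,V), \tag{8}$$

*where $V=(\Gamma^t\Gamma)^{-1}\Gamma^t\Sigma\Gamma(\Gamma^t\Gamma)^{-1}$.*

**Corollary 1.** *Assume (B.1)–(B.7), $nb^{2\rho}\to0$ and $n\alpha^2\to0$. Then (8) holds in each of the following cases:*

*(i) the components of $\eta$ belong to $T\mathcal H$;*

*(ii) there is $\psi\in L_2(\mathbb R^q)$ with $\langle h,h_0\rangle_{\mathcal H}=\langle Th,\psi\rangle$ for all $h\in\mathcal H$, and $n\delta^4=O(\alpha)$.*

In case (i) an admissible $\alpha$ exists whenever $nb^{2\rho}\to0$ and $nb_W^{2q}\to\infty$.

We now compare these results with Theorem 1 of BVV, which asserts (8), without the minus sign, under assumptions (A.1)–(A.8). We refer to the version of June 4, 2016, and need the following parts of those assumptions.

* By (A.1), $(h,\theta)\mapsto T_\theta h$ is one-to-one on $\mathcal H\times\Theta$.
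* By (A.4), the kernel is a probability density of order $p\ge2$.
* By (A.8), the orthonormal singular functions $\psi_j\in L_2(\Omega)$ of $T$ satisfy $\sup_z\sum_j|\psi_j(z)|<\infty$.
* With $\gamma$ the exponent in their source condition (A.2), assumption (A.5) reads

$$\begin{gathered}nb_W^{2\rho}\to0,\qquad nb_Z^{2p}\to0,\qquad nb_W^{2q}b_Z\to\infty,\\ n\alpha^{(2\gamma)\wedge4}\to0,\qquad b^{2\rho}\alpha^{-2}\to0,\qquad nb_W^qb_Z\alpha^2\to\infty.\end{gathered} \tag{9}$$

The rates (9) imply $\alpha\to0$ and $\delta=o(\alpha)$. Hence they imply (B.5), the second alternative in (B.6)(a), $R_n=o(\alpha)$ (see (11) below) and $n^{-1/2}=o(\alpha)$. Under these rates, Theorem 1 therefore applies with $s_n=\alpha+|B_\alpha|$.

**Proposition 1.** *Read literally, (A.4) is incompatible with (A.5), and (A.1) is incompatible with (A.8).*

The first conflict disappears when the kernel may change sign, and the second when (A.8) is dropped. The next result shows that the bias in (7) still cannot be omitted.

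**Proposition 2.** *Assume (B.1)–(B.7), (9) and $B_\alpha=O(\alpha)$. For $a\in\mathbb R^\ell$, the weights $\widetilde g_\theta=g_\theta+a\,T_\theta h_0$ satisfy the same assumptions, with the same $\xi$, $\Gamma$ and $\Sigma$. The corresponding estimator $\widetilde\theta$ satisfies*

$$\widetilde\theta-\widehat\theta=-\beta_\alpha\Gamma^+a+o_P(\alpha),\qquad\text{where } c\alpha\le\beta_\alpha\le C\alpha .$$

*Hence, if $\Gamma^ta\ne0$, the two estimators are not both $\sqrt n$-consistent.*

**Remark 1** Theorem 1 uses neither (A.2) nor (A.8). The identification condition in (B.1) is weaker than (A.1). Assumption (B.3) is an integrated form of part of (A.3). Assumption (B.4) drops positivity and differentiability of the kernel, and (B.6)–(B.7) drop the differentiability in $\theta$ required by (A.6)–(A.7).

We also state conditions that BVV do not print. These are the interior point, the integrability conditions in (B.2), (B.4) and (B.7), the uniformity in $\theta$ of the bounds in (B.3) and (B.6)(b), and condition (4) at $\vartheta$, which gives $\xi$ a meaning. Condition (4) at the other values of $\theta$ is needed only outside the rates (9). By the Cauchy–Schwarz inequality, (4) holds everywhere if $\int g_\theta^tg_\theta$, taken over the support of $W$, is bounded in $\theta$.

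In Corollary 1, case (i) is implied by (A.8), which forces $T$ to have finite rank. Case (ii) uses the analogue of (A.2), with $\gamma=1$, for the inner product of the penalty. The requirement $nb_Z^{2\rho}\to0$ agrees with (9) if $s\ge p$ and is stronger otherwise.

**Remark 2** The matrix $\Gamma$ of BVV is the Jacobian of $m$ at $\vartheta$, written out by the chain rule. It must be taken with respect to the $k-1$ free coordinates, and Lemma 4 shows that it then equals the matrix in (5).

Their $\xi(w)$ is $g_\vartheta(w)-\mathbb E[g_\vartheta(W)u_w(Z)]$, where $u_w=(T^\star T)^{-1}f_\vartheta(\cdot,w)$ and $T^\star$ is the $L_2$ adjoint. Whenever this is defined, $\langle a,Tu_w\rangle=a(w)$ for $a\in T\mathcal H$, and hence almost everywhere for $a$ in the closure. The subtracted term is then $\langle\eta,Tu_w\rangle=\eta(w)$, as in (5).

## 4 An example

Let $k=q=2$. Let $X$ have an infinitely differentiable, rotation invariant density $f_X$ supported on the unit disc. Put $W=X+N$, where $N$ is independent of $X$ and has the standard normal density $\varphi$. Take $\theta=(1,t)^t$ with $|t|\le1$, $\vartheta=(1,0)^t$ and $\Omega=[-2,2]$. Choose $h_0\in\mathcal H$ with $h_0(z)=z$ for $|z|\le\sqrt2$, and let $U=X_1-\mathbb E(X_1|W)$. Then $\mathbb E(U|W)=0$ and $\mathbb E(UX_1)>0$, so $X$ is endogenous.

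Assumption (B.1) holds because convolution with $\varphi$ is injective. Assumptions (B.2) and (B.3) hold, for every $s$, because $U$ is bounded and $f_\theta$ is a Schwartz function uniformly in $\theta$.

Put $\mu_j(w)=\int x_jf_X(x)\varphi(w-x)dx$, so that $r=\mu_1$ and $T_\theta h_0=\mu_1+t\mu_2$. The function

$$r-\frac{T_\theta h_0}{1+t^2}=\frac{t}{1+t^2}\,(t\mu_1-\mu_2)$$

is odd under reflection in the line spanned by $\theta$, while every $T_\theta h$ is even. It is therefore orthogonal to $T_\theta\mathcal H$, and we may take $h_\theta^\circ=h_0/(1+t^2)$.

Choose the bounded, square integrable weights $g=(\mu_2,\mu_1\mu_2)^t$. They are odd in $w_2$, so $\eta=0$, $v=0$ and $B_\alpha=0$. By symmetry,

$$\Gamma=-(\|\mu_2\|^2,0)^t,\qquad m(\theta)=\frac{t}{1+t^2}\,\Gamma .$$

Thus (B.6) and (B.7) hold, and $V>0$.

Now take $p=s=4$ and $b_W=b_Z=n^{-1/7}$. With $\alpha=n^{-4/15}$, the rates (9) hold for $\gamma=2$. Theorem 1 gives (8) for $\widehat\theta$, so the expansion with a plus sign fails. Proposition 2 with $a=(1,0)^t$ gives $n^{1/2}|\widetilde\theta-\vartheta|\to\infty$ in probability. With $\alpha=n^{-3/5}$ instead, Corollary 1(i) gives (8) for both estimators.

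## 5 Conclusions

The limit distribution of the estimator of BVV can be read off from two normal equations, without differentiating the estimated link with respect to the index. Under (B.1)–(B.7), the variance they announce is correct when the bias and the remainder in (6) are $o(n^{-1/2})$. Their rate conditions do not ensure this, while the conditions of Corollary 1 do. We have not shown that the remainder $R_n$ is sharp, nor that a suitable tuning exists outside the cases of that corollary.

## Appendix: Proofs

Assumptions (B.1)–(B.7) are in force except in the proof of Proposition 1. Let $P$ be the law of $(W,X,Y)$, $P_n$ the empirical measure and $\nu_n=P_n-P$. Write $\tau=|\theta-\vartheta|$.

For $h\in\mathcal H$ we have $\|h\|_\infty+\|h'\|_\infty\le C\|h\|_{\mathcal H}$ and $|h'(z)-h'(z')|\le\|h\|_{\mathcal H}|z-z'|^{1/2}$. Hence bounded subsets of $\mathcal H$ are relatively compact in $C^1(\Omega)$. Also, pointwise,

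$$|T_\theta h|\le C\|h\|_{\mathcal H}f_W,\qquad |T_\theta h-T_{\theta'}h|\le C|\theta-\theta'|\,\|h\|_{\mathcal H}f_W,$$

so that $\|T_\theta\|\le C$ and $\|T_\theta-T\|\le C\tau$.

For a bounded operator $A$, the minimizer $h$ of $\|y-Ah\|^2+\alpha\|h\|^2_{\mathcal H}$ satisfies the normal equation

$$\langle y-Ah,Au\rangle=\alpha\langle h,u\rangle_{\mathcal H}\qquad\text{for all }u\in\mathcal H. \tag{10}$$

Since $\eta$ lies in the closure of the range of $T$, the minimum that defines $v$ tends to zero with $\alpha$:

$$\|\eta-Tv\|\to0,\qquad \sqrt\alpha\,\|v\|_{\mathcal H}\to0. \tag{11}$$

Put $e_\alpha=r-Th_{\vartheta,\alpha}=T(h_0-h_{\vartheta,\alpha})$. The normal equations for $v$ and $h_{\vartheta,\alpha}$ give

$$B_\alpha=\langle\eta,e_\alpha\rangle=\langle\eta-Tv,e_\alpha\rangle+\langle Tv,e_\alpha\rangle=\alpha\langle v,h_0\rangle_{\mathcal H}. \tag{12}$$

The first two lemmas control the sampling error. Let $\mathcal U$ be the set of continuous functions $u$ on $\Omega$ for which $|u(\underline\Omega)|$ plus the total variation is at most 1. Convolution with $\kappa_{b_Z}$ multiplies the supremum and the total variation by at most $\int|\kappa|$. Therefore both $h$ and $Jh$ belong to $C\|h\|_{\mathcal H}\,\mathcal U$.

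**Lemma 1.** *Let functions $\phi_\theta(W,Y)$ satisfy $|\phi_\theta|\le\Phi$ and $|\phi_\theta-\phi_{\theta'}|\le\Phi|\theta-\theta'|$, with $P\Phi^2<\infty$. Let $\mathcal F=\{\phi_\theta\,u(X^t\theta):\theta\in\Theta,\ u\in\mathcal U\}$.*

*(a) $\mathbb E\sup_{f\in\mathcal F}|\nu_nf|^2\le Cn^{-1}P\Phi^2$, where $C$ depends only on $k$ and $\Theta$.*

*(b) If $f\in\mathcal F$, and random $f_n\in\mathcal F$ satisfy $P(f_n-f)^2=o_P(1)$, then $\nu_n(f_n-f)=o_P(n^{-1/2})$.*

**Proof.** We use the following facts from Van der Vaart & Wellner (1996). Suppose that a pointwise measurable class with envelope $\Phi\in L_2(P)$ can be covered by $(C/\epsilon)^C$ balls of radius $\epsilon\|\Phi\|_{L_2(Q)}$ in $L_2(Q)$, for all $\epsilon<1$ and all finitely supported probability measures $Q$. Then it satisfies the bound in (a) and is Donsker (Theorems 2.14.1 and 2.5.2). Indicators of half-spaces, being a VC class, have such covers (Theorem 2.6.4). The Donsker property passes to absolutely convex hulls and to limits taken both pointwise and in $L_2(P)$ (Theorems 2.10.2 and 2.10.3).

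The class of functions $\phi_\theta1_H(X)$, with $H$ a closed half-space, has such covers: combine an $\epsilon$-net of $\Theta$ with a cover of the half-spaces under the measure proportional to $\Phi^2Q$. Each $u\in\mathcal U$ is a uniform limit of step functions $\sum_jc_j1_{[z_j,\infty)}$ with $\sum_j|c_j|\le1$. Hence $\mathcal F$ satisfies (a) and is Donsker. Part (b) is the asymptotic equicontinuity of a Donsker class. □

By scaling, (b) remains valid for functions $u$ in an $O_P(1)$ multiple of $\mathcal U$.

**Lemma 2.** *We have $\|\widehat r-r\|+\sup_\theta\|\widehat T_\theta-T_\theta\|=O_P(\delta)$. For $a\in L_2(\mathbb R^q)$, put $a_b=K_{b_W}*a$. Then, uniformly in $a$, $h$ and $\theta$,*

$$\begin{aligned}\langle a,\widehat r-r\rangle&=\nu_n[a_b(W)Y]+O(b^\rho\|a\|),\\ \langle a,(\widehat T_\theta-T_\theta)h\rangle&=\nu_n[a_b(W)Jh(X^t\theta)]+O(b^\rho\|a\|\,\|h\|_{\mathcal H}).\end{aligned}$$

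**Proof.** The polynomial in (B.3) is bounded in $L_2$ for $|u|\le c$, so its coefficients are bounded in $L_2$. The inequality in (B.3) therefore holds for all $u$ when $s$ is replaced by $\rho$. Integrating it against the kernels, and using (B.4), shows that smoothing $f_\theta$ in $w$, or in $(z,w)$, changes it by $O(b^\rho)$ in $L_2$. Hence

$$\|\mathbb E\widehat r-r\|+\sup_\theta\|\mathbb E\widehat T_\theta-T_\theta\|=O(b^\rho).$$

Together with (2), this gives the two expansions. Next apply Lemma 1(a) with $\phi=K_{b_W}(W-w)$ and integrate over $w$:

$$\mathbb E\sup_\theta\|\widehat T_\theta-\mathbb E\widehat T_\theta\|^2\le\frac Cn\int\mathbb EK_{b_W}^2(W-w)\,dw\le\frac C{nb_W^q}.$$

The choice $\phi=YK_{b_W}(W-w)$ gives the same bound for $\widehat r$. □

The next two lemmas are deterministic.

**Lemma 3.** *Let $h$ and $\widetilde h$ solve (10) for $(A,y)$ and $(\widetilde A,\widetilde y)$, with residuals $e=y-Ah$ and $\widetilde e=\widetilde y-\widetilde A\widetilde h$. Then*

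$$\|\widetilde e-e\|+\sqrt\alpha\,\|\widetilde h-h\|_{\mathcal H}\le3\|\widetilde y-y\|+3\|\widetilde A-A\|\big(\|h\|_{\mathcal H}+\|e\|/\sqrt\alpha\big).$$

**Proof.** Put $d=\widetilde h-h$, $D=\widetilde A-A$ and $x=\widetilde y-y-Dh$, so that $\widetilde e-e=x-\widetilde Ad$. Subtracting the two normal equations with $u=d$ gives

$$N^2:=\|\widetilde Ad\|^2+\alpha\|d\|_{\mathcal H}^2=\langle x,\widetilde Ad\rangle+\langle e,Dd\rangle\le\big(\|x\|+\|D\|\,\|e\|/\sqrt\alpha\big)N .$$

The quantity to be bounded is at most $\|x\|+2N$. □

**Lemma 4.** *Consider a sequence of pairs $(h,\theta)$ along which $\theta\to\vartheta$, $\|h\|_{\mathcal H}=O(1)$ and $\|r-T_\theta h\|\to0$. Then $h\to h_0$ and $h'\to h_0'$ uniformly on the support of $Z$, and*

$$M(h,\theta)=\Gamma(\theta-\vartheta)+\langle\eta,r-T_\theta h\rangle+o(\tau). \tag{13}$$

*Moreover, $m(\theta)=\Gamma(\theta-\vartheta)+o(\tau)$ as $\theta\to\vartheta$, and $|m(\theta)|\ge c\tau$ on $\Theta$.*

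**Proof.** Every subsequence has a further subsequence along which $h$ converges, weakly in $\mathcal H$ and in $C^1(\Omega)$, to some $h_*$ with $Th_*=r$. By (B.1), $h_*=h_0$ on the support of $Z$. This set has no isolated points, since $Z$ has a density, so the derivatives also agree on it. This proves the first claim.

Put $D=h_0(Z)-h(X^t\theta)$, which tends to zero uniformly on the support of $X$. Then

$$M(h,\theta)=\mathbb E[(g_\theta-g_\vartheta)D]+\mathbb E[\eta D]+\mathbb E[\xi D].$$

The first term is $o(\tau)$ by (B.7), and the second equals $\langle\eta,r-T_\theta h\rangle$. Since $\mathbb E[\xi\,(h_0-h)(Z)]=0$, the third equals $\mathbb E[\xi\{h(Z)-h(X^t\theta)\}]$. This is $\Gamma(\theta-\vartheta)+o(\tau)$, by the Hölder bound on $h'$ and the first claim. Hence (13) holds.

The residual $e_\theta^\circ=r-T_\theta h_\theta^\circ$ is orthogonal to $T_\theta\mathcal H$, and $\|e_\theta^\circ\|\le\|r-T_\theta h_0\|\le C\tau$. For each fixed $u\in\mathcal H^\ell$ we therefore have

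$$|\langle\eta,e_\theta^\circ\rangle|=|\langle\eta-T_\theta u,e_\theta^\circ\rangle|\le C\tau\big(\|\eta-Tu\|+C\tau\|u\|_{\mathcal H}\big).$$

As $\|\eta-Tu\|$ can be made arbitrarily small, $\langle\eta,e_\theta^\circ\rangle=o(\tau)$. Now (13) with $h=h_\theta^\circ$ gives the expansion of $m$. The lower bound follows from the rank condition near $\vartheta$, and from (B.7) elsewhere. □

Since Lemma 4 holds along every sequence, its conclusions are uniform on bounded subsets of $\mathcal H$. It therefore applies to random sequences, with $O_P$ and $o_P$ in place of $O$ and $o$.

**Proof of Theorem 1.** Put $\epsilon=\delta/\sqrt\alpha$. By (B.5), $\epsilon\to0$ and $n^{-1/2}=o(\sqrt\alpha)$. We use two residuals of the estimated link,

$$\widehat e=\widehat r-\widehat T_\theta\widehat h_\theta,\qquad \bar e=r-T_\theta\widehat h_\theta .$$

*Step 1: $\widehat\theta-\vartheta=O_P(\sqrt\alpha)$.* Compare the penalized population criterion at $h_{\theta,\alpha}$ and at $h_\theta^\circ$. Since $e^\circ_\theta\perp T_\theta\mathcal H$, we obtain

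$$\|T_\theta(h_{\theta,\alpha}-h_\theta^\circ)\|^2+\alpha\|h_{\theta,\alpha}\|_{\mathcal H}^2\le\alpha\|h_\theta^\circ\|_{\mathcal H}^2\le C\alpha. \tag{14}$$

In particular $\|r-T_\theta h_{\theta,\alpha}\|\le C(\tau+\sqrt\alpha)$. Lemma 3 for $(T_\theta,r)$ and $(\widehat T_\theta,\widehat r)$, combined with Lemma 2, gives uniformly in $\theta$

$$\|\widehat e-(r-T_\theta h_{\theta,\alpha})\|+\sqrt\alpha\,\|\widehat h_\theta-h_{\theta,\alpha}\|_{\mathcal H}=O_P(\delta+\epsilon\tau).$$

It follows that $\|\widehat e-\bar e\|=O_P(\delta)(1+\|\widehat h_\theta\|_{\mathcal H})=O_P(\delta+\epsilon^2\tau)$. With $d_\theta=\widehat h_\theta-h_\theta^\circ$, these bounds and (14) yield

$$\|T_\theta d_\theta\|+\sqrt\alpha\,\|\widehat h_\theta\|_{\mathcal H}=O_P(\sqrt\alpha+\epsilon\tau)\quad\text{uniformly in }\theta. \tag{15}$$

By Lemma 1(a), $(M_n-M)(\widehat h_\theta,\theta)=O_P(n^{-1/2})(1+\|\widehat h_\theta\|_{\mathcal H})$. Hence, uniformly in $\theta$,

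$$M_n(\widehat h_\theta,\theta)=m(\theta)-P[g_\theta\,d_\theta(X^t\theta)]+O_P(\sqrt\alpha+\epsilon\tau). \tag{16}$$

We claim that the middle term is $O_P(\sqrt\alpha)+o_P(\tau)$ at $\theta=\vartheta$ and at $\theta=\widehat\theta$. If (4) holds for all $\theta$, this is immediate from (15).

Otherwise $\delta=O(\alpha)$, and (15) gives $\|d_\theta\|_{\mathcal H}=O_P(1)$ and $\|T_\theta d_\theta\|=O_P(\sqrt\alpha)$ uniformly. With $E_L=\{w:|w|\le L,\ G(w)\le L\}$, the middle term is bounded by

$$\|G1_{E_L}\|\,\|T_\theta d_\theta\|+C\|d_\theta\|_{\mathcal H}\,P[G1_{E_L^c}].$$

Letting $n\to\infty$ and then $L\to\infty$ shows that it is $o_P(1)$ uniformly. Thus $\widehat\theta$ is consistent, by (3), (16) and $|m(\theta)|\ge c\tau$. We may now apply (13) to $\widehat h_\theta$ and to $h_\theta^\circ$ and subtract. The middle term equals $-\langle\eta,T_\theta d_\theta\rangle+o_P(\tau)$, which proves the claim.

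Comparing the criterion (3) at $\widehat\theta$ and at $\vartheta$ now gives $c|\widehat\theta-\vartheta|\le O_P(\sqrt\alpha)+o_P(|\widehat\theta-\vartheta|)$, as required.

*Step 2: linearization.* Put $S_n=P_n[U\xi]+B_\alpha$. We show that, for any random $\theta\in\Theta$ with $\tau=O_P(\sqrt\alpha)$,

$$M_n(\widehat h_\theta,\theta)=S_n+\Gamma(\theta-\vartheta)+o_P(n^{-1/2}+\tau)+O_P(R_n). \tag{17}$$

Write $\widehat h=\widehat h_\theta$. By (15), $\|\widehat h\|_{\mathcal H}=O_P(1)$ and $\|\bar e\|\le\|e^\circ_\theta\|+\|T_\theta d_\theta\|=o_P(1)$. Lemmas 4 and 1(b) therefore give

$$M_n(\widehat h,\theta)=P_n[Ug_\vartheta]+\Gamma(\theta-\vartheta)+\langle\eta,\bar e\rangle+o_P(n^{-1/2}+\tau). \tag{18}$$

It remains to evaluate $\langle\eta,\bar e\rangle$. Since $\bar e=T(h_0-\widehat h)-(T_\theta-T)\widehat h$, the normal equations for $v$ and for $\widehat h$ read

$$\begin{aligned}\langle\eta-Tv,\bar e\rangle&=\alpha\langle v,h_0-\widehat h\rangle_{\mathcal H}-\langle\eta-Tv,(T_\theta-T)\widehat h\rangle,\\ \langle Tv,\widehat e\rangle&=\alpha\langle v,\widehat h\rangle_{\mathcal H}-\langle(\widehat T_\theta-T)v,\widehat e\rangle .\end{aligned}$$

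When we add them, $\alpha\langle v,\widehat h\rangle_{\mathcal H}$ cancels. By (12), we are left with the exact identity

$$\langle\eta,\bar e\rangle=B_\alpha-\underbrace{\langle Tv,\widehat e-\bar e\rangle}_{\mathrm I}-\underbrace{\langle\eta-Tv,(T_\theta-T)\widehat h\rangle}_{\mathrm{II}}-\underbrace{\langle(\widehat T_\theta-T)v,\widehat e\rangle}_{\mathrm{III}}. \tag{19}$$

By Lemma 2,

$$\mathrm I=\nu_n\big[(Tv)_b(W)\{Y-J\widehat h(X^t\theta)\}\big]+O_P(b^\rho).$$

The deterministic function $(Tv)_b$ tends to $\eta$ in $L_2(\mathbb R^q)$, by (11) and because $K_{b_W}$ is an approximate identity. By (B.2) and Lemma 1(a), replacing it by $\eta$ costs $o_P(n^{-1/2})$. Next, $\widehat h$ has an $O_P(1)$ Lipschitz constant and tends to $h_0$ on the support of $Z$. So $J\widehat h(X^t\theta)$, which has an $O_P(1)$ bound, tends to $h_0(Z)$ whenever $Z$ is interior to $\Omega$, that is, almost surely. Dominated convergence and Lemma 1(b) give

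$$\mathrm I=P_n[U\eta]+o_P(n^{-1/2})+O_P(b^\rho).$$

By (11), $\mathrm{II}=o_P(\tau)$.

For III, note that $\|\widehat T_\theta-T\|=O_P(\delta+\tau)$, and that $\|e_\alpha\|\le C\sqrt\alpha$ by (14). Lemma 3 for $(T,r)$ and $(\widehat T_\theta,\widehat r)$ gives $\|\widehat e-e_\alpha\|=O_P(\delta+\tau)$. Hence

$$\mathrm{III}=\langle(\widehat T_\theta-T)v,e_\alpha\rangle+O_P\big((\delta^2+\tau^2)\|v\|_{\mathcal H}\big).$$

As $e_\alpha$ is deterministic, Lemmas 2 and 1(a), with (B.2) and $\|T_\theta-T\|\le C\tau$, bound the first term by $O_P(n^{-1/2}+b^\rho+\tau)\|v\|_{\mathcal H}\|e_\alpha\|$. By (11), $\|v\|_{\mathcal H}\|e_\alpha\|\to0$ and $\tau\|v\|_{\mathcal H}=o_P(1)$. Thus $\mathrm{III}=o_P(n^{-1/2}+\tau)+O_P(R_n)$.

Inserting (19) into (18), and using $\xi=g_\vartheta-\eta$, proves (17).

*Step 3: conclusion.* We have $S_n=O_P(s_n)$, and also $S_n=O_P(\sqrt\alpha)$ by (11) and (12). The point $\theta^*=\vartheta-\Gamma^+S_n$ therefore lies in $\Theta$ with probability tending to one. Expansion (17) applies at $\vartheta$, $\theta^*$ and $\widehat\theta$, with remainder $o_P(s_n+\tau)$.

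Comparing the criterion at $\widehat\theta$ and at $\vartheta$ gives $\widehat\theta-\vartheta=O_P(s_n)$. The vector $S_n+\Gamma(\theta^*-\vartheta)$ is orthogonal to the columns of $\Gamma$, so comparing it at $\widehat\theta$ and at $\theta^*$ gives

$$|\Gamma(\widehat\theta-\theta^*)|^2=|S_n+\Gamma(\widehat\theta-\vartheta)|^2-|S_n+\Gamma(\theta^*-\vartheta)|^2\le o_P(s_n^2).$$

This proves (7). The vector $U\xi(W)$ is centred, and its covariance $\Sigma$ is finite by (B.2) and (B.7). Taking $s_n=n^{-1/2}$ and applying the central limit theorem gives (8). □

**Proof of Corollary 1.** In case (i), write $\eta=Tu$. The definition of $v$ gives $\|v\|_{\mathcal H}\le\|u\|_{\mathcal H}$, so $B_\alpha=O(\alpha)$ by (12), and $\delta^2\|v\|_{\mathcal H}=o(\alpha)$. In case (ii), (11) and (12) give $B_\alpha=\alpha\langle Tv,\psi\rangle=O(\alpha)$ and $\delta^2\|v\|_{\mathcal H}=o(\delta^2/\sqrt\alpha)=o(n^{-1/2})$. In both cases $|B_\alpha|+R_n=o(n^{-1/2})$. □

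**Proof of Proposition 1.** A probability density has a positive second moment, so (A.4) forces $p=2$ and $\rho\le2$. By (9), each of $b_W$, $b_Z$ and $\alpha$ is then $o(n^{-1/4})$. Hence $nb_W^qb_Z\alpha^2\to0$, contrary to the last condition in (9).

Under (A.8), the number of singular functions is $\int_\Omega\sum_j\psi_j^2\le|\Omega|\sup_z(\sum_j|\psi_j(z)|)^2<\infty$. So $T$ has finite rank and cannot be one-to-one on the infinite-dimensional space $\mathcal H$, contrary to (A.1). □

**Proof of Proposition 2.** The function $T_\theta h_0$ is bounded, Lipschitz in $\theta$ uniformly in $w$, bounded in $L_2(\mathbb R^q)$, and orthogonal to $e_\theta^\circ$. Adding $aT_\theta h_0$ to the weights therefore leaves $m$ unchanged and preserves (4) and (B.7). It adds $ar=aTh_0$ to $\eta$, so $\xi$, $\Gamma$ and $\Sigma$ are unchanged. It adds $a\beta_\alpha$ to $B_\alpha$, where, by (10),

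$$\beta_\alpha=\langle r,e_\alpha\rangle=\|e_\alpha\|^2+\alpha\|h_{\vartheta,\alpha}\|_{\mathcal H}^2 .$$

By (14), $\beta_\alpha\le C\alpha$. By the Cauchy–Schwarz inequality,

$$\|r\|^2\le\big(\|e_\alpha\|+\|T\|\,\|h_{\vartheta,\alpha}\|_{\mathcal H}\big)^2\le\big(1+\|T\|^2/\alpha\big)\beta_\alpha .$$

Here $r\ne0$, since otherwise (B.1) would give $h_0'(Z)=0$ a.s. and $\Gamma=0$. Thus $\beta_\alpha\ge c\alpha$.

Apply (7) with $s_n=\alpha$ to both estimators and subtract. The last assertion follows because $\sqrt n\,\alpha\to\infty$ under (9). □
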